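# Function-Approximation Assumptions for Batch Reinforcement Learning: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for batch reinforcement learning with $N$ candidate functions and $n$ samples usually take the form $g(\ln N/n)$. We determine the best possible $g$, including its constant, for every realizability and coverage assumption that is preserved by disjoint unions of MDPs. It equals the largest Bayes loss among priors under which a *single* sample carries at most $\ln N/n$ nats about the correct candidate. The formula gives a necessary and sufficient condition for learning from $O(\ln N)$ samples. It also holds for logged trajectories and for online exploration, where it removes the $\ln N$ gap of decision-estimation theory in the worst case over classes. For assumptions with a helper class, such as Bellman completeness, we characterize greedy learners up to universal constants by a quantity that involves only two candidates. Both lower bounds come from a random code whose coordinates are copies of a small problem.

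## 1 Introduction

Batch reinforcement learning (RL) in large state spaces needs assumptions on the data and on the function approximator. Xie and Jiang (2020) compared two of them, closure under Bellman updates and realizability of importance weights, and asked how far such conditions can be weakened. Many further combinations have since been proved sufficient (Xie and Jiang, 2021; Zhan et al., 2022; Chen and Jiang, 2022) or insufficient (Foster et al., 2022a; Jia et al., 2024; Liu et al., 2026). These results leave three general issues open.

**(A) No Common Criterion.** Each assumption receives its own algorithm or its own counterexample. *Is there one quantity that determines what an assumption makes possible, and one algorithm that attains it?*

**(B) Dependence on the Size of the Class.** Upper bounds pay $\ln N$, whereas hard instances typically have a handful of candidates. General theories of decision making have the same gap (Foster et al., 2021, 2023a). It is a large gap, because $\ln N$ plays the role of the number of parameters. *When is this factor necessary, and what is its coefficient?*

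**(C) Helper Classes.** Completeness and weight realizability require a separate helper function for every candidate, so they are not statements about one true function. *Can such assumptions be characterized as well?*

We answer these questions for *poolable* assumptions, which are those preserved when several MDPs are placed side by side. For (A) and (B), we define a function $D$ through priors and a single observation. The minimax loss never exceeds $D(\ln N/n)$, and it converges to $D(R)$ when $N=\lfloor e^{nR}\rfloor$. The sample complexity is therefore $(1+o(1))\ln N/\kappa(\varepsilon)$, where $\kappa$ is the inverse of $D$. For (C), we consider learners that return the greedy policy of a candidate. We show that a pairwise tournament is optimal among them under every poolable assumption.

**Table 1.** The characterizations. The upper bounds do not need poolability.

| Result | Assumptions | Learners | Data | Quantity | Tightness |
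|---|---|---|---|---|---|
| Theorem 3 | Realizability | All | Transitions | $D$ | Exact in the limit |
| Theorem 6 | With a helper class | Greedy | Transitions | $\omega$ | Universal constants |
| Theorem 7 | Realizability | All | Trajectories or online episodes | $D$ | Exact in the limit |

## 2 Preliminaries

### 2.1 Markov Decision Processes (MDPs)

Fix a finite action set $\mathcal A$ and a discount factor $\gamma\in[0,1)$, and put $V_{\max}=1/(1-\gamma)$. An *instance* $M$ on a finite state set $\mathcal S$ has three parts:

- an initial distribution $d_0$;
- a data distribution $\mu\in\Delta(\mathcal S\times\mathcal A)$;
- for each $(s,a)$, a finitely supported law of $(r,s')\in[0,1]\times\mathcal S$.

We write $P_M$ for the law of $z=(s,a,r,s')$ when $(s,a)\sim\mu$. A stationary policy $\pi$ has expected discounted return $J_M(\pi)$ and *loss*
$$\ell_M(\pi)=\max_{\pi'}J_M(\pi')-J_M(\pi)\in[0,V_{\max}].$$
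Its normalized discounted occupancy is $d_\pi$, and its importance weight is $w_\pi=d_\pi/\mu$. The Bellman optimality operator is $\mathcal T_M$, with fixed point $Q^\star_M$. The greedy policy of $f$ is $\pi_f$, with ties broken in a fixed order.

### 2.2 Function-Approximation Assumptions

**Setup.** A *hypothesis* is a set of instances on a common state set. A *problem* is a list $\Pi=(\mathcal H_1,\dots,\mathcal H_k)$ of hypotheses on the same state set, not all empty. An *assumption* $\mathfrak A$ is a collection of problems. For example, $Q^\star$-realizability with concentrability $C$ consists of the problems
$$\mathcal H_y=\{M:\ Q^\star_M=f_y,\ \ \textstyle\sup_\pi\|w_\pi\|_\infty\le C\},\qquad y\in[k],$$
over all state sets and all lists $f_1,\dots,f_k$.

A learner knows $\Pi$ and receives $n$ independent samples from $P_M$, for an unknown $M\in\bigcup_y\mathcal H_y$. It returns a stationary policy $\hat\pi$ and may randomize. The minimax loss is
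$$\mathcal L(n,N)=\sup_{\Pi\in\mathfrak A:\ |\Pi|\le N}\ \inf_{\text{learner}}\ \sup_M\ \mathbb E\,\ell_M(\hat\pi).$$
This is the best guarantee that depends on the class only through its size and does not depend on $|\mathcal S|$.

**Pooling.** Let $\mathcal C$ be a finite set with positive weights $v_c$ summing to one, and let $(M_c)_{c\in\mathcal C}$ be instances on $\mathcal S$. Their *pool* $\bigoplus_cM_c$ is an instance on $\mathcal S\times\mathcal C$. Copy $c$ evolves as $M_c$ and is never left. Its initial and data distributions are those of $M_c$, multiplied by $v_c$. If $\pi_c$ denotes the restriction of $\pi$ to copy $c$, then
$$\ell_{\oplus_cM_c}(\pi)=\sum_cv_c\,\ell_{M_c}(\pi_c).\tag{1}$$

**Definition.** $\mathfrak A$ is *poolable* if the following holds for every $(\mathcal H_1,\dots,\mathcal H_k)\in\mathfrak A$, every weighted set $\mathcal C$, and all codewords $x_1,\dots,x_N\in[k]^{\mathcal C}$. There is a problem in $\mathfrak A$ with $N$ hypotheses, the $y$-th of which contains every pool with $M_c\in\mathcal H_{x_y(c)}$ for all $c$.

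The value functions, importance weights and model of a pool are those of its copies placed side by side. Realizability of any combination of them is therefore poolable. This remains true after adding a bound on all-policy or single-policy concentrability, in $\ell_\infty$ or in $\ell_2(\mu)$, a bound on coverability (Xie et al., 2023), or a minimum action gap. Bounds on $|\mathcal S|$, on the transition rank, or on the pushforward coefficient of Xie and Jiang (2021) are not poolable.

## 3 Related Work

**Limits of Batch RL.** Chen and Jiang (2019) raised the question of minimal assumptions. Foster et al. (2022a) showed that realizability and concentrability are insufficient. We borrow their device of hiding structure among states that are rarely seen twice. Jia et al. (2024) relate policy evaluation under value realizability to an aggregated concentrability coefficient. Liu et al. (2026) prove hardness under partial coverage and give general upper bounds through an offline decision-estimation coefficient. Xi and Xie (2026) settle the horizon dependence under completeness, for fixed concentrability and class size.

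**General Complexity Measures.** The decision-estimation coefficient characterizes interactive learning up to the log-cardinality of the model class (Foster et al., 2021, 2023a). Chen et al. (2024) narrow this gap with fractional covering numbers, and Foster et al. (2023b) give model-free upper bounds. Our upper bound in Theorem 3 adapts the duality between information gain and exponential weights (Russo and Van Roy, 2016; Lattimore and György, 2021; Foster et al., 2022b; Xu and Zeevi, 2023). The closest version is that of Liu et al. (2025), who measure information about groups of models. Our contribution is the converse, which shows that a bound of this kind is exact.

**Lower-Bound Techniques.** Products of small problems are the usual way to obtain a factor $\ln N$ (e.g., Agarwal et al., 2012). That argument loses constants, and can lose the logarithm of the size of the small problem. We use random coding instead (Shannon, 1948), in the spirit of soft covering (Wyner, 1975). Cesa-Bianchi et al. (1997) used random experts in a similar way to find the exact constant for prediction with expert advice. Theorem 6 uses the tests of Birgé (1984) and Le Cam (1986), and a modulus of continuity like that of Donoho and Liu (1991).

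## 4 Reduction to a Single Sample

This section gives one lemma for each direction of the characterization. Full proofs of all results are in the appendices.

A *prior* for a problem $\Pi$ is a finitely supported law of $(U,Y,M)$ with $M\in\mathcal H_Y$. Here $U$ is side information available to the learner. Let $Z\sim P_M$ be one sample, and define
$$B=\mathbb E_U\Big[\min_\pi\mathbb E[\ell_M(\pi)\mid U]\Big],\qquad I=I(Y;Z\mid U).$$
Thus $B$ is the Bayes loss *without any data*, and $I$ is what *one sample* reveals about the hypothesis. Information about the rest of $M$ is not counted. Note that $I=\mathbb E\iota$, where
$$\iota=\ln\frac{P(Z\mid U,Y)}{P(Z\mid U)}.$$

**Lemma 1 (Coding lemma).** *Let $\mathfrak A$ be poolable. Take any prior for a problem in $\mathfrak A$ with at most $k$ hypotheses, and let $\iota_1,\dots,\iota_n$ be independent copies of $\iota$. For all $N$ and all $T>0$,*
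$$\mathcal L(n,N)\ \ge\ B\cdot\Pr\Big[\sum_{i=1}^n\iota_i\le\ln T\Big]-V_{\max}\sqrt{kT/N}.$$

*Proof Sketch.* Pool many copies of the problem. Each of the $N$ new hypotheses chooses an independent old hypothesis on every copy. While the likelihood ratios stay below $T\ll N$, the posterior is spread over many codewords. On a copy that has not been sampled, these codewords average to the original prior, so the learner suffers loss $B$ there. ∎

**Lemma 2 (One-sample update).** *Let $\Pi$ have $k$ hypotheses, and suppose that all its priors satisfy $B\le b+\lambda I$, where $\lambda>0$. For every $\rho\in\Delta([k])$ there are a distribution $p$ over policies and a kernel $q(\cdot\mid z)\in\Delta([k])$ such that*
$$\mathbb E_{\pi\sim p}\,\ell_M(\pi)\le b+\lambda\,\mathbb E_{z\sim P_M}\ln\frac{q(y\mid z)}{\rho(y)}\qquad\text{whenever }\rho(y)>0,\ M\in\mathcal H_y.\tag{2}$$

*Proof Sketch.* Against a known prior, the Bayes policy and the Bayes posterior satisfy (2) on average. The minimax theorem removes the need to know the prior. ∎

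## 5 The Exact Minimax Loss under Realizability

Define
$$D_k(R)=\sup\{B:\ \Pi\in\mathfrak A,\ |\Pi|\le k,\ \text{priors for }\Pi\text{ with }I\le R\},\qquad D(R)=\sup_kD_k(R).$$

**Theorem 3 (Exact characterization).** *Let $\mathfrak A$ be poolable.*

1. *For all $n\ge1$ and $N\ge2$,*
$$\mathcal L(n,N)\le D_N(\ln N/n)\le D(\ln N/n).$$
*This part does not need poolability.*

2. *For all $n,k\ge1$ and $N\ge21$,*
$$\mathcal L(n,N)\ge\tfrac1{16}D_k(\ln N/n)-V_{\max}\sqrt k\,N^{-1/4}.$$

3. *For every $R>0$,*
$$\lim_{n\to\infty}\mathcal L\big(n,\lfloor e^{nR}\rfloor\big)=D(R).$$

So $D(\ln N/n)$ is a valid guarantee at every sample size. Any continuous $g$ for which $g(\ln N/n)$ is a valid guarantee satisfies $g\ge D$ on $(0,\infty)$.

### 5.1 Sample Complexity

Let $n^\star(\varepsilon,N)$ be the least $n$ with $\mathcal L(n,N)\le\varepsilon$. Put $\kappa(\varepsilon)=\sup\{R>0:D(R)\le\varepsilon\}$, with $\sup\emptyset=0$.

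**Corollary 4.** *For every poolable assumption and every $\varepsilon>0$,*
$$\lim_{N\to\infty}\frac{n^\star(\varepsilon,N)}{\ln N}=\frac1{\kappa(\varepsilon)}\in[0,\infty].$$
*In particular, $O(\ln N)$ samples suffice at every fixed accuracy if and only if $D(R)\to0$ as $R\downarrow0$.*

This answers (A) and (B). The costs of accuracy and of class size always multiply. A single prior with $B>\varepsilon$, on any fixed number of candidates, forces $(1-o(1))\ln N/I$ samples for large classes. Conversely, the optimal lower bound can always be proved by exhibiting such priors.

### 5.2 An Example with a Sharp Constant

Evaluating $D$ requires no concentration inequality and no analysis of an algorithm. Batch contextual bandits illustrate this.

**Proposition 5.** *Let $\gamma=0$ and $A=|\mathcal A|\ge2$. Assume that $\mu(s,a)=d_0(s)/A$ and that the mean reward is one of the candidates. Then*
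$$D(R)\le\sqrt{(A-1)R/2},$$
*and the ratio of the two sides tends to one as $R\downarrow0$.*

Expected loss $\sqrt{(A-1)\ln N/(2n)}$ is therefore attainable for every class, and the constant cannot be reduced.

### 5.3 Algorithm and Proof Sketch

For a fixed problem, the largest $B$ subject to $I\le R$ is concave in $R$. Take a supporting line $b+\lambda R$ at $R=\ln N/n$, and run the following procedure.

1. Let $\rho_1$ be uniform over the hypotheses.
2. For $t=1,\dots,n$, obtain $(p_t,q_t)$ from Lemma 2 at $\rho_t$, and set $\rho_{t+1}=q_t(\cdot\mid z_t)$.
3. Return $\hat\pi\sim p_t$ for a uniformly random $t\in[n]$.

The logarithms in (2) telescope to at most $\ln N$, so the expected loss is at most $b+\lambda\ln N/n$. Parts 2 and 3 of the theorem follow from Lemma 1, by Markov's inequality and the law of large numbers respectively.

## 6 Assumptions with a Helper Class

We now take a candidate class $\mathcal F\subset[0,V_{\max}]^{\mathcal S\times\mathcal A}$ and a helper class $\mathcal G$ of functions on $\mathcal S\times\mathcal A$. An assumption is specified by a relation $\Phi$. The instance $M$ is *admissible* if
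$$\exists f^\star\in\mathcal F\quad\forall f\in\mathcal F\quad\exists g\in\mathcal G:\qquad\Phi(M,f^\star,f,g).$$
We call $\Phi$ *poolable* if, whenever it holds on each copy, it holds for the pool with the functions placed side by side. A learner is *greedy* if it returns $\pi_f$ for some $f\in\mathcal F$. Fitted Q-iteration and both algorithms of Xie and Jiang (2020) are greedy.

Treating every assignment of helpers as a hypothesis would create $|\mathcal G|^{|\mathcal F|}$ hypotheses, which is too many for Theorem 3. For greedy learners, two candidates turn out to be enough.

Given any functions $f_1,f_2$ and $(g_{ij})_{i,j\in\{1,2\}}$ on any state set, let
$$\mathcal H_i=\{M:\ \Phi(M,f_i,f_j,g_{ij})\text{ for all }j\}.\tag{3}$$
For a finitely supported law $\nu$ on instances, write $P_\nu=\mathbb E_{M\sim\nu}P_M$. Let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, and define
$$\omega(h)=\sup\big\{\mathbb E_{M\sim\nu_1}\ell_M(\pi_{f_2}):\ \nu_i\text{ supported on }\mathcal H_i,\ \ H^2(P_{\nu_1},P_{\nu_2})\le h\big\}.$$
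The supremum also ranges over the state set and the six functions.

**Theorem 6 (Characterization for greedy learners).** *Consider classes with $|\mathcal F|\le N$ and $|\mathcal G|\le N^2$.*

1. *For every $\Phi$, all such classes and every $\delta\in(0,1)$, there is a greedy learner such that, on every admissible instance, with probability at least $1-\delta$,*
$$\ell_M(\hat\pi)\le\omega\Big(\frac{20\ln(N/\delta)}{n}\Big).$$

2. *If $\Phi$ is poolable and $N\ge64$, then for every $n$ there are such classes on which every greedy learner, on some admissible instance, with probability at least $1/2$, has*
$$\ell_M(\hat\pi)\ge\frac15\,\omega\Big(\frac{\ln N}{4n}\Big).$$

### 6.1 A Dichotomy

The function $\omega$ does not depend on $N$. If $\omega(h)\to0$ as $h\downarrow0$, then $O(\ln N)$ samples suffice at each accuracy. Otherwise, for poolable $\Phi$, greedy learners have no sample complexity independent of $|\mathcal S|$ at small accuracies, even with 64 candidates. Intermediate behavior, such as a requirement of $\ln^2N$ or $\sqrt N$ samples at all small accuracies, cannot occur.

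### 6.2 Proof Sketch

For each choice of six functions, test "$\mathcal H_1$ holds and $\pi_{f_2}$ is bad" against "$\mathcal H_2$ holds". Return a candidate that has an assignment of helpers with which it survives all its tests. The true candidate survives, and a bad candidate loses to the true one.

For the converse, use the code of Lemma 1. On a quarter of the copies, any wrong codeword uses $f_2$ where the truth is $f_1$. A greedy learner must therefore decode exactly, and Fano's inequality applies.

## 7 Further Results and Discussions

### 7.1 Trajectories and Online Exploration

A *protocol* assigns to each state set a finite set $\mathcal E$ of experiments. To each instance and experiment it assigns a finitely supported law $P_M^e$. On a pool, we require that an experiment be a tuple $(e_c)_c$, whose outcome is $(c,z)$ with $c\sim v$ and $z\sim P_{M_c}^{e_c}$. The learner chooses $n$ experiments adaptively and then returns a policy.

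Logged trajectories of a fixed length form a protocol with one experiment, once the logging policy is made part of the instance. Online episodes of a fixed length form a protocol whose experiments are the deterministic nonstationary Markov policies.

**Theorem 7.** *For every protocol, parts 1 and 3 of Theorem 3, and Corollary 4, hold with*
$$I=\sum_uP(u)\max_{e\in\mathcal E}I(Y;Z^e\mid U=u),\qquad Z^e\sim P_M^e.$$

The converse needs an additional argument here, because the learner may design its experiments for the codewords it currently favors.

### 7.2 Completeness versus Importance Weights

Let $\Phi_{\rm sq}$ and $\Phi_{\rm avg}$ both require that $f^\star=Q^\star_M$, that $\mu$ have full support, and that $\|w_{\pi_f}\|_{2,\mu}^2\le C$. In addition, $\Phi_{\rm sq}$ requires $g=\mathcal T_Mf$, and $\Phi_{\rm avg}$ requires $g=w_{\pi_f}$. Both relations are poolable. They are exact versions of the assumptions behind MSBO and MABO, the two algorithms of Xie and Jiang (2020).

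**Proposition 8.** *Under either relation, with $|\mathcal F|\le N$ and $|\mathcal G|\le N^2$, the tournament has loss at most*
$$\frac{19V_{\max}}{1-\gamma}\sqrt{\frac{C\ln(N/\delta)}n}$$
*with probability at least $1-\delta$. Conversely, let $|\mathcal A|=2$, $C\ge16$ and $N=\lfloor e^{nR}\rfloor$. As $n\to\infty$, the minimax expected loss over all learners is at least*
$$\gamma V_{\max}\min\Big\{\frac12,\ \frac{\sqrt{CR}}{4(1-\gamma)}\Big\}-o(1).$$

For $\gamma\ge1/2$, the two assumptions thus have the same minimax order jointly in horizon, coverage and $\ln N/n$. The MABO bound also depends on $\ell_\infty$ norms and on the norms of incorrect weights. Neither dependence is necessary when the true weights belong to the class. MABO, however, also handles weights in the span of the class and approximation error, which Proposition 8 does not.

## 8 Conclusions

Under any poolable realizability assumption, the optimal guarantee of batch RL is given by a formula that involves one sample. For greedy learners, two candidates determine the answer up to constants, even with a helper class.

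These results are worst-case over classes of a given size, so a particular class may be easier. Evaluating $D$ or $\omega$ can still be difficult, and we make no claim of computational efficiency. We have not characterized non-greedy learners with helper classes, and our converses do not cover assumptions that fail to be poolable.

# Appendix

## A Detailed Proofs

We use one elementary estimate twice. Let $X_1,\dots,X_N$ be independent with law $P$ on $[k]$, and let $a_y\in[0,\bar a]$ be fixed weights with sum $s$. Put $\beta(x)=\sum_ya_y\mathbf 1\{X_y=x\}$. Then $\beta(x)$ has mean $sP(x)$ and variance at most $P(x)s\bar a$. By Cauchy–Schwarz,
$$\mathbb E\|\beta-sP\|_1\le\sum_x\sqrt{P(x)s\bar a}\le\sqrt{ks\bar a}.\tag{4}$$

### Proof of Lemma 1

**The problem.** Fix an integer $m$. The copies are the triples $c=(u,\mathbf x,j)$, with $\mathbf x\in[k]^N$ and $j\in[m]$, for which
$$v_c=\frac{P(u)}m\prod_{y=1}^NP(Y=\mathbf x_y\mid u)$$
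is positive. Codeword $y$ takes the value $\mathbf x_y$ on copy $c$. Poolability gives a problem in $\mathfrak A$ with $N$ hypotheses.

Draw $W$ uniformly from $[N]$. Given $W$, draw the instances $M_c$ independently, each from the law of $M$ given $U=u$ and $Y=\mathbf x_W$. Their pool belongs to hypothesis $W$. It suffices to bound from below the average loss of an arbitrary learner on this random instance.

**An idealized experiment.** Let $c_1,\dots,c_n$ be the copies from which the samples come, and draw $c_0\sim v$ independently. Write $c_i=(U_i,\mathbf X_i,j_i)$. By (1), the average loss is $\mathbb E\,\ell_{M_{c_0}}(\hat\pi_{c_0})$.

In the *idealized experiment*, each of these $n+1$ uses of a copy draws a fresh instance from its conditional law. The two experiments can be coupled to agree unless two of $j_0,\dots,j_n$ coincide. This has probability at most $(n+1)^2/m$. We prove the stated bound in the idealized experiment for every $m$, and then let $m\to\infty$.

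**Change of measure.** In the idealized experiment, $Z_i\sim P(\cdot\mid U_i,Y=\mathbf X_{i,W})$. Let $\mathbb Q$ be the law under which $Z_i\sim P(\cdot\mid U_i)$ instead. Given $W=y$, the density of the observations with respect to $\mathbb Q$ is
$$L_y=\prod_{i=1}^n\frac{P(Z_i\mid U_i,Y=\mathbf X_{i,y})}{P(Z_i\mid U_i)}.$$
Put $\bar\ell(u,x,\pi)=\mathbb E[\ell_M(\pi)\mid U=u,Y=x]$. The average loss equals
$$\mathbb E_{\mathbb Q}\Big[\frac1N\sum_yL_y\,\bar\ell(U_0,\mathbf X_{0,y},\hat\pi_{c_0})\Big].$$

**Truncation.** Define
$$a_y=\frac{L_y\mathbf 1\{L_y\le T\}}N,\qquad s=\sum_ya_y,\qquad\beta(x)=\sum_ya_y\mathbf 1\{\mathbf X_{0,y}=x\}.$$
Let $P_0$ be the law of $Y$ given $U=U_0$. Since $0\le\bar\ell\le V_{\max}$, the expression in brackets is at least
$$\sum_x\beta(x)\bar\ell(U_0,x,\hat\pi_{c_0})\ \ge\ s\min_\pi\sum_xP_0(x)\bar\ell(U_0,x,\pi)-V_{\max}\|\beta-sP_0\|_1.$$
The weights $a_y$ are independent of $c_0$, so the first term has expectation $B\,\mathbb E_{\mathbb Q}s$. Also $\mathbb E_{\mathbb Q}s=\Pr[L_W\le T]\le1$. By (4) and Jensen's inequality, the average loss is at least
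$$B\Pr[L_W\le T]-V_{\max}\sqrt{kT/N}.\tag{5}$$
Finally, the triples $(U_i,\mathbf X_{i,W},Z_i)$ are independent copies of $(U,Y,Z)$. Hence $\ln L_W$ has the law of $\sum_i\iota_i$. ∎

### Proof of Lemma 2

Give the distributions $p$ on the compact set of stationary policies the weak topology, and give the kernels $q$ the product topology. The set of pairs $(p,q)$ is then compact. Each constraint in (2) is closed, because $\ell_M$ is continuous and $P_M$ has finite support. It therefore suffices to satisfy any finite family of constraints $(y,M)$. Only finitely many $z$ matter for such a family.

Fix $\eta\in(0,1)$ and restrict to kernels with $q(y\mid z)\ge\eta/k$. For a distribution $\nu$ on the family, let
$$F(p,q;\nu)=\mathbb E_{(Y,M)\sim\nu}\Big[\mathbb E_{\pi\sim p}\ell_M(\pi)-\lambda\,\mathbb E_{Z\sim P_M}\ln\frac{q(Y\mid Z)}{\rho(Y)}\Big].$$
This function is continuous, convex in $(p,q)$ and linear in $\nu$, and both domains are compact and convex.

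Regard $\nu$ as a prior with constant $U$. Let $p$ be a point mass on its Bayes policy, and let $q(y\mid z)=(1-\eta)\nu(y\mid z)+\eta/k$. Then
$$F\le B-\lambda\big(I+\mathrm{KL}(\nu_Y\|\rho)+\ln(1-\eta)\big)\le b-\lambda\ln(1-\eta).$$
By the minimax theorem, a single pair $(p,q)$ satisfies all constraints of the family up to the slack $-\lambda\ln(1-\eta)$. A limit point as $\eta\downarrow0$ satisfies them exactly. ∎

### Proof of Theorem 3

Let $D_\Pi(R)$ be the supremum of $B$ over priors for $\Pi$ with $I\le R$. It is nonnegative and nondecreasing on $[0,\infty)$. It is also concave, since mixing two priors and recording the choice in $U$ averages both $B$ and $I$. Taking suprema over problems gives
$$D_k(\theta R)\ge\theta D_k(R),\qquad D(\theta R)\ge\theta D(R)\qquad(0\le\theta\le1).\tag{6}$$

**Part 1.** Fix $\Pi$ with $|\Pi|\le N$, and put $R=\ln N/n$. Let $\lambda_0\ge0$ be a supergradient of $D_\Pi$ at $R$, and let $b=D_\Pi(R)-\lambda_0R$. For any $\lambda>\lambda_0$, every prior satisfies $B\le D_\Pi(I)\le b+\lambda I$.

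Run the procedure of Section 5.3 on an instance $M\in\mathcal H_y$. By (2) and induction, $\rho_t(y)>0$ almost surely. Since $z_t$ is independent of $(\rho_t,p_t,q_t)$,
$$\mathbb E\,\ell_M(\hat\pi)\le b+\frac\lambda n\sum_{t=1}^n\mathbb E\ln\frac{\rho_{t+1}(y)}{\rho_t(y)}\le b+\lambda R.$$
Letting $\lambda\downarrow\lambda_0$ bounds the minimax loss on $\Pi$ by $D_\Pi(R)\le D_N(R)$.

**Part 2.** Take a prior on at most $k$ hypotheses with $I\le\ln N/(8n)$, and let $T=\sqrt N$. Because $t\ln(1/t)\le1/e$, the change of measure above shows that the negative part of $\ln L_W$ has mean at most $1/e$. Its positive part therefore has mean at most $nI+1/e$. Since $\ln N\ge3$, Markov's inequality gives
$$\Pr[L_W>T]\le\frac{2(nI+1/e)}{\ln N}\le\frac14+\frac2{3e}<\frac12.$$
Lemma 1 now yields
$$\mathcal L(n,N)\ge\tfrac12D_k\big(\ln N/(8n)\big)-V_{\max}\sqrt k\,N^{-1/4}.$$
Apply (6) with $\theta=1/8$.

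**Part 3.** Part 1 bounds the upper limit by $D(R)$. For the lower limit, fix a prior with $I<R$. Choose $R'\in(I,R)$ and let $T=e^{nR'}$. The probability in Lemma 1 tends to one by the law of large numbers, and $kT/N\to0$. The lower limit is therefore at least $B$. Taking suprema, it is at least $\sup_{\theta<1}D(\theta R)$, which equals $D(R)$ by (6). ∎

### Proof of Corollary 4

If $0<R<\kappa(\varepsilon)$, part 1 gives $n^\star(\varepsilon,N)\le\lceil\ln N/R\rceil$.

If $R>\kappa(\varepsilon)$, put $n=\lfloor\ln N/R\rfloor$. Then, as $N\to\infty$,
$$\mathcal L(n,N)\ge\mathcal L(n,\lfloor e^{nR}\rfloor)\to D(R)>\varepsilon.$$
Since $\mathcal L$ is nonincreasing in $n$, we have $n^\star(\varepsilon,N)>n$ for large $N$. Let $R\to\kappa(\varepsilon)$ in both bounds. ∎

### Proof of Theorem 6

We use the following theorem (Birgé, 1984; Le Cam, 1986, Chapter 16). Suppose two convex sets of distributions satisfy $H^2(P,Q)\ge h$ for all $P$ in the first and $Q$ in the second. Then there is a possibly randomized test on $n$ independent samples whose error probability is at most $e^{-nh/2}$ under every member of either set. Our distributions are finitely supported, so the finite-alphabet case suffices, by the compactness argument used for Lemma 2.

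**Part 1.** Let $h=20\ln(N/\delta)/n$. For each tuple $(f_1,f_2,g_{11},g_{12},g_{21},g_{22})\in\mathcal F^2\times\mathcal G^4$, define
$$\mathcal P_1=\operatorname{conv}\{P_M:M\in\mathcal H_1,\ \ell_M(\pi_{f_2})>\omega(h)\},\qquad\mathcal P_2=\operatorname{conv}\{P_M:M\in\mathcal H_2\}.$$
By the definition of $\omega$, every pair in $\mathcal P_1\times\mathcal P_2$ has $H^2>h$. Run the test for every tuple on the same data. If one set is empty, select the other.

There are at most $N^{10}$ tuples, and $N^{10}e^{-nh/2}\le\delta$. So, with probability at least $1-\delta$, every test for which the true law lies in one of the two sets selects that set. We work on this event.

Call a candidate $f$, together with a map $\tau:\mathcal F\to\mathcal G$, a *survivor* if $\mathcal P_2$ is selected in every tuple with
$$f_2=f,\qquad g_{21}=\tau(f_1),\qquad g_{22}=\tau(f).$$
The learner returns the greedy policy of any survivor $(\hat f,\hat\tau)$, or of any candidate if there is none.

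Let $(f^\star,\tau^\star)$ witness admissibility of the true instance. The true law lies in $\mathcal P_2$ in all of this pair's tests, so a survivor exists. Suppose $\ell_M(\pi_{\hat f})>\omega(h)$. Then the true law lies in $\mathcal P_1$ for the tuple
$$\big(f^\star,\ \hat f,\ \tau^\star(f^\star),\ \tau^\star(\hat f),\ \hat\tau(f^\star),\ \hat\tau(\hat f)\big).$$
That test selects $\mathcal P_1$, which contradicts the survival of $(\hat f,\hat\tau)$.

**Part 2.** Let $h=\ln N/(4n)$. We may assume $\omega(h)>0$. Choose functions and laws $\nu_1,\nu_2$ that attain at least $0.9\,\omega(h)$. Let $Y$ be uniform on $\{1,2\}$, let $M\sim\nu_Y$, and let $U$ be constant. Bounding the KL divergence by the $\chi^2$ divergence gives
$$I\le\sum_z\frac{(P_{\nu_1}(z)-P_{\nu_2}(z))^2}{2(P_{\nu_1}(z)+P_{\nu_2}(z))}\le H^2(P_{\nu_1},P_{\nu_2})\le h.$$

Use the pool from the proof of Lemma 1. On the copies with vector $\mathbf x$, candidate $y$ equals $f_{\mathbf x_y}$ and helper $(y,y')$ equals $g_{\mathbf x_y\mathbf x_{y'}}$. This gives at most $N$ candidates and $N^2$ helpers. Since $\Phi$ is poolable, the random instance is admissible, with true candidate $W$.

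View the learner's output as an index $\hat y$. In the idealized experiment, the mutual information between $W$ and the data is at most $\mathbb E\ln L_W=nI$. Fano's inequality gives
$$\Pr[\hat y=W]\le\frac{nh+\ln2}{\ln N}\le\frac14+\frac16=\frac5{12}.$$
In the actual experiment, this probability is larger by at most $(n+1)^2/m$.

Consider the event that, for every $\mathbf x$ with $\mathbf x_W=1$, the average of $\ell_{M_c}(\pi_{f_2})$ over the $m$ copies with that vector is at least $0.8\,\omega(h)$. By the law of large numbers, its probability tends to one as $m\to\infty$. For each $y\ne W$, the copies with $(\mathbf x_W,\mathbf x_y)=(1,2)$ have total weight $1/4$. On this event, (1) shows that every wrong candidate has loss at least $\omega(h)/5$.

For large $m$, uniformly over learners, the loss is therefore at least $\omega(h)/5$ with probability at least $1/2$. Some realization of the instance has the same property. ∎

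## B Adaptive Experiments (Theorem 7)

**Upper bound.** Concavity of $D_\Pi$, and hence (6), is unchanged. In Lemma 2, add a distribution $\sigma$ on $\mathcal E$ and use one kernel $q_e$ for each experiment. Replace the last term of (2) by
$$\lambda\sum_e\sigma_e\,\mathbb E_{z\sim P_M^e}\ln\frac{q_e(y\mid z)}{\rho(y)}.$$
With the convention $0\cdot\infty=0$, the function $\sigma_e\ln(1/q_e(y\mid z))$ is lower semicontinuous. The constraints therefore remain closed.

For a finite family of constraints, use the variables $\sigma_e$ and $\tilde q_e=\sigma_eq_e$. The domain defined by
$$\sum_y\tilde q_e(y\mid z)=\sigma_e,\qquad\tilde q_e(y\mid z)\ge\sigma_e\eta/k$$
is compact and convex. On it, $\sigma_e\ln(\sigma_e/\tilde q_e(y\mid z))$ is continuous and jointly convex, so the minimax theorem still applies. Against a given $\nu$, put all the mass of $\sigma$ on the most informative experiment. The rest of the proof of Lemma 2 is the same.

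The learner draws $e_t\sim\sigma_t$ and updates with $q_{t,e_t}$. The telescoping argument then proves part 1.

**Lower bound.** Fix a prior with $I<R$, let $N=\lfloor e^{nR}\rfloor$, and use the same pool. The copies $c_i$ are still independent draws from $v$. The experiment $e_i$ applied to copy $c_i$ may depend on $c_i$ and on the past.

Under $\mathbb Q$, draw $Z_i\sim P^{e_i}(\cdot\mid U_i)$. Let $L_{y,i}$ be the likelihood ratio of hypothesis $y$ after $i$ rounds. The derivation of (5) holds without change, with $L_y=L_{y,n}$. It remains to find $T$ such that $T/N\to0$ and $\Pr[L_{W,n}>T]\to0$.

For $\theta\in(0,1]$, define
$$\varphi(u,e,x)=\sum_zP^e(z\mid u,x)\Big(\frac{P^e(z\mid u,x)}{P^e(z\mid u)}\Big)^{\theta},\qquad\bar\varphi=\mathbb E_U\max_e\sum_xP(x\mid U)\,\varphi(U,e,x).$$
We have $\varphi\le K$, where $1/K$ is the smallest positive value of $P(x\mid u)$. All the sets involved are finite, so $\bar\varphi=1+\theta I+O(\theta^2)$.

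Choose $I<R_1<R_2<R$. Then choose $\theta$ small enough that
$$\zeta:=e^{\theta R_1}-\bar\varphi>0\qquad\text{and}\qquad R_2+\theta R_1<R.$$
Put $T=e^{nR_2}$. Let $\tau_y$ be the first $i$ with $L_{y,i}>T$, and define
$$\Psi_i=\frac1N\sum_yL_{y,\,i\wedge\tau_y}^{1+\theta}.$$

Condition on the first $i-1$ rounds. The hypotheses that have not stopped carry the weights
$$a_y=\mathbf 1\{\tau_y\ge i\}\,L_{y,i-1}^{1+\theta}/N\ \le\ \bar a:=T^{1+\theta}/N.$$
Let $s=\sum_ya_y$. Given also $c_i$ and $e_i$, their expected contribution to $\Psi_i$ under $\mathbb Q$ is
$$\sum_ya_y\varphi(U_i,e_i,\mathbf X_{i,y})\le s\max_e\sum_xP(x\mid U_i)\varphi(U_i,e,x)+K\|\beta-sP(\cdot\mid U_i)\|_1.$$
Here $\beta(x)=\sum_ya_y\mathbf 1\{\mathbf X_{i,y}=x\}$, and $P(\cdot\mid U_i)$ is the conditional law of $Y$. The right side no longer depends on $e_i$. By (4), its expectation over $c_i$ is at most
$$s\bar\varphi+K\sqrt{ks\bar a}\le s\,e^{\theta R_1}+\frac{K^2k\bar a}{4\zeta}.$$
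The contribution of the stopped hypotheses does not change, and $\Psi_0=1$. Induction gives
$$\mathbb E_{\mathbb Q}\Psi_n\le e^{n\theta R_1}\Big(1+\frac{nK^2k\bar a}{4\zeta}\Big).$$
Changing measure at the stopping times,
$$\Pr[\tau_W\le n]=\frac1N\sum_y\mathbb E_{\mathbb Q}\big[L_{y,\tau_y}\mathbf 1\{\tau_y\le n\}\big]\le T^{-\theta}\,\mathbb E_{\mathbb Q}\Psi_n\le e^{-n\theta(R_2-R_1)}+\frac{nK^2k}{4\zeta}\cdot\frac{e^{n(R_2+\theta R_1)}}N.$$
Both terms tend to zero. By (5), $\liminf_n\mathcal L(n,N)\ge B$. Part 3 and the corollary now follow as in Appendix A. ∎

## C Evaluating the Formulas (Propositions 5 and 8)

### Proof of Proposition 5

**Upper bound.** Take any prior, and let $f_Y$ be the mean reward. Condition on $U$ and on the state $s\sim d_0$. Let $m_a$ and $\sigma_a^2$ be the conditional mean and variance of $f_Y(s,a)$. Let $a^\star$ be the greedy action of $f_Y$ at $s$, and let $p_a$ be the conditional probability that $a^\star=a$.

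Choosing an action that maximizes $m_a$ has conditional loss at most
$$\sum_a\mathbb E\big[\mathbf 1\{a^\star=a\}(f_Y(s,a)-m_a)\big]\le\sum_a\sigma_a\sqrt{p_a(1-p_a)}\le\sqrt{\Big(1-\frac1A\Big)\sum_a\sigma_a^2}.$$
The logged action is uniform and independent of $(U,Y,M,s)$. The chain rule and Pinsker's inequality give
$$I\ge I(Y;r\mid U,s,a)\ge\frac2A\,\mathbb E\sum_a\sigma_a^2.$$
By Jensen's inequality, $B\le\sqrt{(A-1)I/2}$.

**Lower bound.** Use one state, let $Y$ be uniform on $\mathcal A$, and let the rewards be Bernoulli with means $\frac12+t(\mathbf 1\{a=Y\}-1/A)$. Then
$$B=\frac{t(A-1)}A,\qquad I=\frac{2t^2(A-1)}{A^2}+O(t^4).$$
Since $I$ is continuous in $t$, letting $t\downarrow0$ gives $D(R)\ge(1-o(1))\sqrt{(A-1)R/2}$. ∎

### Proof of Proposition 8

**Upper bound.** Take $\nu_1,\nu_2$ as in the definition of $\omega(h)$. Write $p_i=P_{\nu_i}$, and let $\mu_1$ be the $(s,a)$-marginal of $p_1$. Put
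$$\xi(z)=r+\gamma\max_{a'}f_2(s',a')-f_2(s,a),\qquad\bar\xi(s,a)=\mathbb E_{p_1}[\xi\mid s,a].$$
Then $|\xi|\le V_{\max}$. Also $\mathbb E_{p_2}[\xi\mid s,a]=0$, because $f_2=Q^\star_M$ for every $M\in\mathcal H_2$.

Fix $(s,a)$, and let $\eta^2=\sum_{r,s'}(\sqrt{p_1}-\sqrt{p_2})^2$ be its contribution to $H^2(p_1,p_2)$. By Cauchy–Schwarz,
$$\mu_1|\bar\xi|\le V_{\max}\sum_{r,s'}|p_1-p_2|\le V_{\max}\,\eta\,(2\sqrt{\mu_1}+\eta).$$
If $\eta\le\sqrt{\mu_1}$, this gives $\mu_1\bar\xi^2\le9V_{\max}^2\eta^2$. Otherwise the same bound follows from $|\bar\xi|\le V_{\max}$. Summing over $(s,a)$ yields $\|\bar\xi\|_{2,\mu_1}\le3V_{\max}\sqrt h$.

Theorem 2 of Xie and Jiang (2020) states that, for every $\pi$ and $f$,
$$(1-\gamma)\big(J_M(\pi)-J_M(\pi_f)\big)\le\mathbb E_\mu\big[(w_\pi-w_{\pi_f})(\mathcal T_Mf-f)\big].$$
Apply it to each $M\in\mathcal H_1$, with $\pi=\pi_{f_1}$ and $f=f_2$. The function $u_M=w_{\pi_{f_1}}-w_{\pi_{f_2}}$ satisfies $\|u_M\|_{2,\mu}^2\le2C$, since both weights are nonnegative.

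- Under $\Phi_{\rm sq}$, the function $\mathcal T_Mf_2-f_2$ is the same for all $M\in\mathcal H_1$, so it equals $\bar\xi$.
- Under $\Phi_{\rm avg}$, the function $u_M=u$ is the same for all $M\in\mathcal H_1$. The right side then averages to $\mathbb E_{\mu_1}[u\bar\xi]$, and $\|u\|_{2,\mu_1}^2\le2C$.

In either case, averaging over $M\sim\nu_1$ and applying Cauchy–Schwarz gives
$$\omega(h)\le\frac{3V_{\max}\sqrt{2Ch}}{1-\gamma}.$$
The claim follows from Theorem 6, since $3\sqrt{40}<19$.

**Lower bound.** Consider the problems of the form (3) with any number $k$ of candidates $f_i$ and $k^2$ helpers $g_{ij}$. They form a poolable assumption, by the construction in the proof of Theorem 6. Each of their instances is admissible for the corresponding classes. By Theorem 3, it suffices to exhibit one prior.

Take states $o,+,-$, actions $\pm1$, and $Y$ uniform on $\{\pm1\}$. The initial state is $o$. From $o$, action $a$ leads to $+$ with probability $\frac12+Ya\alpha$, and to $-$ otherwise. Both $+$ and $-$ are absorbing. The reward is one at $+$ and zero elsewhere.

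Set $\mu(o,a)=2(1-\gamma)^2/C$, and spread the remaining mass equally over the other four pairs. Each of them receives at least $3/16$. Every policy therefore satisfies
$$\|w_\pi\|_{2,\mu}^2\le C/2+16/3\le C.$$
Each value of $Y$ specifies one MDP, and so determines its candidate and its helpers under either relation. We have
$$B=\gamma\alpha V_{\max},\qquad I\le\frac{16(1-\gamma)^2\alpha^2}C.$$
Choosing $\alpha=\min\{1/2,\ \sqrt{CR}/(4(1-\gamma))\}$ gives $I\le R$ and the stated loss. ∎
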